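\documentclass{amsart}
\usepackage{amsmath,amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\cU}{\mathcal{U}}
\newcommand{\cL}{\mathcal{L}}

\begin{document}

\title[Binomial Confidence Interval of Nearly Minimal Width]
{Explicit Formula for a Binomial Confidence Interval with Guaranteed Coverage Probability and Nearly Minimal Width}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
In this paper, we give two closed-form confidence intervals for a binomial parameter. Both have guaranteed coverage probability for every sample size $N$ and every confidence level. The first sharpens the formula of Chen, Zhou and Aravena: it encloses the Clopper-Pearson interval and exceeds its average width by only $O(N^{-3/2})$. The second is obtained from the first by one rounding step. Its average width is smaller than that of the Clopper-Pearson interval by asymptotically $1/(2N)$, and is within $O(N^{-3/2})$ of the minimum over all non-randomized confidence sets.
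\end{abstract}

\maketitle

\section{Known Confidence Intervals}

A confidence interval for a binomial parameter should have the stated coverage probability, should be short, and should be easy to compute. The known constructions give up at least one of these properties. Intervals based on normal approximation can fall well below the nominal level \cite{BCD}. The explicit formulas with proven coverage are wider than the Clopper-Pearson interval, and the valid intervals which improve on the latter are defined by numerical search. Our purpose is to construct an explicit interval with proven coverage whose average width agrees with the smallest possible one, both in the leading term and in the term of order $1/N$.

Let $K$ be the number of successes in $N\ge1$ independent trials with success probability $p\in(0,1)$, and let $\delta\in(0,1)$. We write $\Phi$ and $\phi$ for the standard normal distribution function and density, and define $z>0$ by $\Phi(-z)=\delta/2$. A family of measurable sets $C(0),\dots,C(N)$ is \emph{valid} if $\Pr\{p\in C(K)\}\ge1-\delta$ for all $p\in(0,1)$. Its \emph{average width} is
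\begin{equation}\label{width}
W=\frac1{N+1}\sum_{k=0}^N |C(k)\cap(0,1)|
=\frac1{N+1}\int_0^1\#\{k:\ p\in C(k)\}\,dp ,
\end{equation}
where $|\cdot|$ is Lebesgue measure. This is also the expected width averaged over $p$. Throughout, the constants implied by $O(\cdot)$ depend on $\delta$ only.

\subsection{Clopper-Pearson Limits}

For $k<N$, the upper limit $U_{N,k,\delta}$ of Clopper and Pearson \cite{CP} is the value of $p$ at which the decreasing function $\Pr\{K\le k\}$ equals $\delta/2$. One sets $U_{N,N,\delta}=1$, and the lower limit is $L_{N,k,\delta}=1-U_{N,N-k,\delta}$. It is immediate from the definition that limits which are nondecreasing in $k$, and each of which errs with probability at most $\delta/2$, must enclose this interval. Asymptotic expansions of the limits and of the expected width are given by Thulin \cite{Thulin}. Accurate closed-form approximations are reviewed by Blyth \cite{Blyth}. These expansions and approximations come with no guarantee of coverage.

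\subsection{Explicit Formulas}

By inverting an exponential inequality of Massart \cite{Massart}, Chen, Zhou and Aravena \cite{CZA} proved that the open interval with endpoints
\begin{equation}\label{cza}
\frac kN+\frac34\cdot\frac{1-\frac{2k}N\pm\sqrt{1+4\theta k(1-\frac kN)}}{1+\theta N},
\qquad \theta=\frac9{8\ln\frac2\delta},
\end{equation}
is valid, by showing that these endpoints bound the Clopper-Pearson limits. For large $N$ this interval is too wide by the factor $\sqrt{2\ln(2/\delta)}/z$, which is about $1.39$ at $\delta=0.05$. Chen \cite{Chen} reduces the excess by a numerical search for $\theta$, to be repeated for each $N$ and $\delta$.

The correct leading term can be obtained from the inequality of Zubkov and Serov \cite{ZS}, which goes back to Alfers and Dinges \cite{AD}. With
\[
H(r,p)=r\ln\frac rp+(1-r)\ln\frac{1-r}{1-p},
\]
it gives $\Pr\{K\le k\}\le\Phi\bigl(-\sqrt{2NH((k+1)/N,p)}\bigr)$ for $p\ge(k+1)/N$. A Taylor expansion shows that even the exact inversion of this bound yields an interval wider than the Clopper-Pearson interval by $1/N+O(N^{-3/2})$, when $k/N$ stays in a fixed compact subset of $(0,1)$. Tight analytic upper and lower confidence bounds have also been given by Short \cite{Short}. By the observation in Section 1.1, no pair of monotone one-sided bounds, each of level $1-\delta/2$, can improve on the Clopper-Pearson interval.

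\subsection{Shortest Intervals}

Shorter valid intervals exist, because the error probability left unused in one tail can be spent in the other. This idea underlies the procedures of Sterne \cite{Sterne}, Crow \cite{Crow}, Blyth and Still \cite{BS}, Casella \cite{Casella}, Blaker \cite{Blaker}, and Schilling and Doi \cite{SD}. By \eqref{width}, the minimum $W_{\min}$ of $W$ over valid families is attained by accepting as few values of $k$ as possible for each $p$; see \cite{Crow}. These procedures are algorithms which work with exact binomial probabilities and have no closed form \cite[Section 2.2]{Thulin}. We know of no earlier closed-form interval that has been proved both to be valid and to be shorter on average than the Clopper-Pearson interval.

\section{Rigorous Formulas}

Put
\[
n=N+\frac13,\qquad \nu=n\,\frac{9n-2z^2}{9n+z^2},\qquad
\lambda=\max\{z^2,2\},\qquad
\eta=\begin{cases}0&\text{if }\delta\le0.1,\\[2pt] \frac12&\text{if }\delta>0.1.\end{cases}
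\]
At confidence levels of $90\%$ or more, we simply have $\lambda=z^2$ and $\eta=0$. Our first formula has the same shape as \eqref{cza}.

\begin{theorem}\label{T1}
For $0\le k<N$, let $a=k+\frac23$ and
\begin{equation}\label{U}
\cU(k)=\frac an+
\frac{\frac{z^2}3\left(1-\frac{2a}n\right)+\sqrt{z^2a\left(1-\frac an\right)+\frac{z^4}9+\eta\left(1+\frac{4z^2}{9n}\right)}}{n+\frac{4z^2}9}.
\end{equation}
Let $\cU(N)=1$ and $\cL(k)=1-\cU(N-k)$. Then, for all $N\ge1$ and $\delta,p\in(0,1)$,
\[
\Pr\{\cL(K)<p<\cU(K)\}>1-\delta .
\]
Moreover, $\cL(k)<L_{N,k,\delta}$ for $k>0$ and $U_{N,k,\delta}<\cU(k)$ for $k<N$. If $\delta\le0.1$, then for every $k$ the set $(\cL(k),\cU(k))\cap(0,1)$ is contained in the interval \eqref{cza}.
\end{theorem}

Our main result is that these limits can be moved inward, in general past the Clopper-Pearson limits, without losing the guarantee.

\begin{theorem}\label{T2}
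For $0\le k<N$, let
\[
w_k=\nu\,(2\,\cU(k)-1)+N-2k-1,\qquad g_k=\lceil w_k\rceil-w_k,
\]
and
\begin{equation}\label{Ustar}
\cU^*(k)=\begin{cases}\cU(k)-\dfrac{1-g_k}{2n}&\text{if }g_kw_k\ge\lambda,\\[6pt]
\cU(k)&\text{otherwise.}\end{cases}
\end{equation}
Let $\cU^*(N)=1$ and $\cL^*(k)=1-\cU^*(N-k)$. Then, for all $N\ge1$ and $\delta,p\in(0,1)$,
\[
\Pr\{\cL^*(K)<p<\cU^*(K)\}>1-\delta .
\]
\end{theorem}

The next theorem shows that, up to $O(N^{-3/2})$ in average width, the first formula is the best among intervals enclosing the Clopper-Pearson interval, and the second is the best among all valid families.

\begin{theorem}\label{T3}
Fix $\delta\in(0,1)$ and let $\sigma_k=\sqrt{k(N-k)/N}$. Uniformly in $N$ and $k$,
\begin{equation}\label{close}
|\cU(k)-U_{N,k,\delta}|+|\cL(k)-L_{N,k,\delta}|=O\Bigl(\frac1{N(1+\sigma_k)}\Bigr).
\end{equation}
The Clopper-Pearson interval and the interval of Theorem \ref{T1} both have average width
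\begin{equation}\label{Wcp}
\frac{\pi z}{4\sqrt N}+\frac1N+O(N^{-3/2}).
\end{equation}
The average width $W^*$ of the interval of Theorem \ref{T2} satisfies
\begin{equation}\label{Wstar}
W^*=W_{\min}+O(N^{-3/2})
\qquad\text{and}\qquad
W^*=\frac{\pi z}{4\sqrt N}+\frac1{2N}+O(N^{-5/4}).
\end{equation}
\end{theorem}

\begin{remark}
For $\delta\le0.1$, formula \eqref{U} is the upper endpoint in \eqref{cza} with $k$, $N$ and $2\ln\frac2\delta$ replaced by $k+\frac23$, $N+\frac13$ and $z^2$. Shifts by thirds of this kind appear in the approximation of Peizer and Pratt \cite{PP}. The point here is that they give an inequality. The substitution used in Lemma \ref{tail} is that of \cite{AD,ZS}, and a monotone ratio of beta and normal densities is also used in \cite{HD}. The rounding step \eqref{Ustar} is an explicit form of the idea described in Section 1.3, and is closest in spirit to Blaker's interval.
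\end{remark}

The proofs rest on several lemmas. In the first four, $0\le k<N$ and
\[
a=k+\tfrac23,\qquad b=n-a,\qquad r=a/n,\qquad v=r(1-r).
\]
Thus $a,b\in\{\frac23,\frac53,\dots\}$ and $\frac1{nv}=\frac1a+\frac1b\le3$. For $p\in(r,1)$ we write $H=H(r,p)$ and
\[
u=p-r,\qquad V=p(1-p),\qquad M=\Bigl(p-\frac u3\Bigr)\Bigl(1-p+\frac u3\Bigr),\qquad T=u\sqrt{\frac nM}.
\]
Let $f$ be the beta density with parameters $k+1=a+\frac13$ and $N-k=b+\frac13$, so that $\Pr\{K\le k\}=\int_p^1f$. Finally, let $\rho_0=f(r)\sqrt{2\pi v/n}$.

The first lemma is Massart's inequality \cite{Massart}. We include a short verification.

\begin{lemma}\label{massart}
$2H\ge u^2/M$ for $p\in(r,1)$.
\end{lemma}

\begin{proof}
The difference $H-u^2/(2M)$ vanishes at $p=r$. With $d=1-2r$, its derivative in $p$ is
\[
\frac uV-\frac{u(v+du/3)}{M^2}=\frac{u^3\,[\,9(d^2+v)-21du+16u^2\,]}{81\,VM^2}.
\]
The quadratic in brackets has negative discriminant, so the derivative is positive.
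\end{proof}

\begin{lemma}\label{stirling}
$\ln\rho_0\le\frac1{30}\left(\frac1a+\frac1b\right)$.
\end{lemma}

\begin{proof}
We have $\ln\rho_0=\omega(a)+\omega(b)-\widetilde\omega(n)$, where
\begin{align*}
\omega(x)&=(x-\tfrac16)\ln x-x+\tfrac12\ln2\pi-\ln\Gamma(x+\tfrac13),\\
\widetilde\omega(x)&=(x+\tfrac16)\ln x-x+\tfrac12\ln2\pi-\ln\Gamma(x+\tfrac23).
\end{align*}
Both functions tend to $0$ at infinity by Stirling's formula. Write $\Delta h(x)=h(x)-h(x+1)$. If $h\to0$ at infinity and $\Delta h$ is convex on a half-line, then $\Delta h\ge0$ there, and hence $h\ge0$ there. Since
\[
(\Delta\widetilde\omega)''(x)=\frac{9x^2+4x-4}{6x^2(x+1)^2(3x+2)^2}>0\qquad(x\ge1),
\]
we get $\widetilde\omega(n)\ge0$. Next, let $B(x)=\frac1{36x}+\frac1{162x^2}$. For $x>0$,
\begin{align*}
(\Delta\omega)''(x)&=\frac1{6x^2(x+1)^2}\Bigl[1+\frac{8x}{(3x+1)^2}\Bigr],\\
(\Delta B)''(x)&=\frac{3x^2+3x+1}{18x^3(x+1)^3}+\frac{(2x+1)(2x^2+2x+1)}{27x^4(x+1)^4}\\
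&\ge\frac1{6x^2(x+1)^2}\Bigl[1+\frac{4(2x+1)}{9x(x+1)}\Bigr].
\end{align*}
As $18x^2(x+1)\le(2x+1)(3x+1)^2$, the function $\Delta(B-\omega)$ is convex, and so $\omega\le B$. This gives $\omega(x)\le\frac1{30x}$ for $x\ge\frac53$. The same bound holds at $x=\frac23$, because $\omega(\frac23)=\frac12\ln\frac{4\pi}3-\frac23=0.0495\ldots<\frac1{20}$.
\end{proof}

\begin{lemma}\label{amgm}
If $T^2\ge2$, then $\rho_0^6\,vV^2\le M^3$.
\end{lemma}

\begin{proof}
Let $\xi=np-a$, $\zeta=(2np+a)/3$, $x=\xi/\zeta$ and $y=\xi/(n-\zeta)$. Then
\begin{align*}
a&=\zeta(1-\tfrac{2x}3),& np&=\zeta(1+\tfrac x3),\\
b&=(n-\zeta)(1+\tfrac{2y}3),& n(1-p)&=(n-\zeta)(1-\tfrac y3).
\end{align*}
Hence $0<x<\frac32$, $0<y<3$ and $\ln\frac{M^3}{vV^2}=F(x)+F(-y)$, where
\[
F(t)=-\ln\bigl[(1-\tfrac{2t}3)(1+\tfrac t3)^2\bigr]=-\ln\bigl(1-\tfrac{t^2}3-\tfrac{2t^3}{27}\bigr).
\]
By Lemma \ref{stirling}, it suffices to show that $J=F(x)+F(-y)-\frac1{5a}-\frac1{5b}$ is nonnegative.

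Since $T^2=\xi(x+y)\ge2$, we have
\[
\frac1a\le\frac{\kappa x(x+y)}2,\qquad \frac1b\le\frac{y(x+y)}2,\qquad\text{where }\kappa=\frac1{1-2x/3}.
\]
Also $F'(t)=6t/(9-3t-2t^2)$, and the denominator lies in $(0,\frac{81}8]$ for $-3<t<\frac32$. Therefore $F(-y)\ge\frac8{27}y^2$, and
\[
F(-y)-\frac1{5b}\ge\frac{53}{270}y^2-\frac{xy}{10}.
\]
Note that $\frac{53}{270}y^2-\frac{sy}{10}\ge-\frac{s^2}{78}$ for every real $s$.

If $x\ge\frac67$, then $F(x)\ge\ln\frac{343}{243}>\frac13$. Using $a\ge\frac23$ and $x<\frac32$, we obtain $J\ge\frac13-\frac3{10}-\frac{x^2}{78}>0$. If $x\le\frac67$, we use $F(x)\ge\frac{x^2}3+\frac{2x^3}{27}$ and take $s=(\kappa+1)x$ to obtain
\[
J\ge x^2\Bigl[\frac13+\frac{2x}{27}-\frac\kappa{10}-\frac{(\kappa+1)^2}{78}\Bigr].
\]
The bracket is concave in $x$. It exceeds $0.18$ at $x=0$, and it exceeds $0.02$ at $x=\frac67$, where $\kappa=\frac73$. Thus $J>0$ in both cases.
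\end{proof}

\begin{lemma}\label{tail}
For $p\in(r,1)$, we have $\Pr\{K\le k\}<\rho_0\Phi(-T)$. If $T^2\ge2$, then $\Pr\{K\le k\}<\Phi(-T)$.
\end{lemma}

\begin{proof}
The function $S(p)=\sqrt{2nH}$ increases from $0$ to $\infty$ on $(r,1)$, with $S'=nu/(VS)$. By Lemma \ref{massart}, $S\ge T$. Since $f(p)=f(r)(v/V)^{2/3}e^{-nH}$, we can write $f=\rho\,\phi(S)S'$, where
\[
\rho(p)=\rho_0\,v^{1/6}V^{1/3}\,\frac{\sqrt{2H}}u=\rho_0\Bigl(\frac{vV^2}{M^3}\Bigr)^{1/6}\frac ST .
\]
Lemma \ref{massart} and the identity $M=V-(1-2p)u/3-u^2/9$ give
\[
(\ln\rho)'=\frac{1-2p}{3V}+\frac u{2VH}-\frac1u\le\frac{(1-2p)u/3+M-V}{uV}=-\frac u{9V}<0 .
\]
Hence $\Pr\{K\le k\}=\int_p^1f<\rho(p)\Phi(-S)$. As $\rho(r+)=\rho_0$, the first claim follows. The function $t\Phi(-t)$ decreases on $[1,\infty)$, because $\Phi(-t)<\phi(t)/t$. So if $T^2\ge2$, Lemma \ref{amgm} yields $\rho(p)\Phi(-S)\le S\Phi(-S)/T\le\Phi(-T)$.
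\end{proof}

We next put this bound in a form that covers both tails and all $\delta$. For $a\in(0,n)$ and $p\in(0,1)$, let
\[
\Theta(a,p)=\frac{|np-a|}{\sqrt{E\bigl((2np+a)/3\bigr)}},
\qquad\text{where}\quad E(x)=z^2x\Bigl(1-\frac xn\Bigr)+\eta .
\]

\begin{lemma}\label{both}
Let $0\le k<N$ and $a=k+\frac23$, and suppose that $\Theta(a,p)\ge t\ge1-\frac1{3\lambda}$. If $np>a$, then $\Pr\{K\le k\}<\Phi(-tz)$. If $np<a$, then $\Pr\{K>k\}<\Phi(-tz)$.
\end{lemma}

\begin{proof}
The substitution $(K,k,p)\mapsto(N-K,N-k-1,1-p)$ replaces $a$ by $n-a$ and leaves $\Theta$ unchanged, so we may assume that $np>a$. Let $D=nM$. The hypothesis says that $T^2\ge t^2z^2+t^2\eta/D$. If $T^2\ge2$, the claim follows from Lemma \ref{tail}. This is always the case when $\delta\le0.1$, since then $z>1.64$ and $tz\ge z-\frac1{3z}>\sqrt2$.

Now let $\delta>0.1$ and $T^2<2$. Then $t^2\eta\ge\frac{25}{72}>\frac13$. Moreover,
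\[
D\le nv+\tfrac23nu\le nv+\tfrac23\sqrt{2D}\le nv+\tfrac D2+\tfrac49 .
\]
Since $nv\ge\frac13$, this gives $D\le5nv$, and so $\rho_0\le e^{1/(6D)}$ by Lemma \ref{stirling}. As $e^{x^2/2}\Phi(-x)$ is decreasing, we also have $\Phi(-T)\le e^{-1/(6D)}\Phi(-tz)$. The first part of Lemma \ref{tail} finishes the proof.
\end{proof}

Let $\gamma=9n/(9n+z^2)$, so that $\nu=n-\gamma z^2/3<n$. Define
\begin{equation}\label{cw}
\begin{split}
c(p)&=\frac N2+\nu\Bigl(p-\frac12\Bigr)=np-\frac16+\frac{\gamma z^2(1-2p)}6,\\
w(p)^2&=\gamma^2\Bigl(4z^2np(1-p)+\frac{z^4}9\Bigr)+4\gamma\eta ,
\end{split}
\end{equation}
with $w(p)>0$ for $p\in(0,1)$. Expanding both sides verifies the polynomial identity
\begin{equation}\label{Q}
Q(a,p):=(np-a)^2-E\Bigl(\frac{2np+a}3\Bigr)
=\frac1\gamma\Bigl[\Bigl(a-c(p)-\frac16\Bigr)^2-\frac{w(p)^2}4\Bigr].
\end{equation}

\begin{lemma}\label{ball}
Let $p\in(0,1)$ and $0\le k\le N$. Then $p<\cU(k)$ if and only if $2(c(p)-k)<w(p)+1$. Consequently,
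\[
\cL(k)<p<\cU(k)\iff 2\,|k-c(p)|<w(p)+1 .
\]
If $k<N$ and $\cU(k)<1$, then $w_k=w(\cU(k))$. If $k<N$ and $w_k>\lambda$, then $\cU(k)<1$.
\end{lemma}

\begin{proof}
Let $k<N$ and $a=k+\frac23$. The convex quadratic $Q(a,\cdot)$ is negative at $a/n$, and \eqref{U} is its larger root. Hence $p\ge\cU(k)$ if and only if $np>a$ and $Q(a,p)\ge0$. The convex quadratic $Q(\cdot,p)$ is negative at $np$, so $np$ lies strictly between its roots $c(p)+\frac16\pm\frac12w(p)$. Thus $p\ge\cU(k)$ if and only if $k+\frac23\le c(p)+\frac16-\frac12w(p)$. For $k=N$ both conditions fail, since $N+\frac23>np$. This proves the first claim. The second follows because $c(1-p)=N-c(p)$ and $w(1-p)=w(p)$.

For $k<N$ we have $w_k=2\bigl(c(\cU(k))+\frac16-a\bigr)$. If $\cU(k)<1$, then $a$ is the smaller root of $Q(\cdot,\cU(k))$, and so $w_k=w(\cU(k))$. If $\cU(k)\ge1$, then \eqref{cw} and \eqref{Q} give $w_k^2\le z^4/9+2<\lambda^2$.
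\end{proof}

The following lemma tells us how far one normal tail must be moved outward to pay for moving the other inward.

\begin{lemma}\label{gauss}
If $\frac12\le q\le1$ and $0\le A\le\frac12(1-q^2)$, then
\[
\Phi\Bigl(-z\Bigl(1-\frac A\lambda\Bigr)\Bigr)+\Phi\Bigl(-z\Bigl(1+\frac A{q\lambda}\Bigr)\Bigr)\le\delta .
\]
\end{lemma}

\begin{proof}
Since $z^2\le\lambda\le\lambda^2$, the left side minus $\delta$ is at most $z\phi(z)/\lambda$ times
\[
\int_0^Ae^t\,dt-\int_0^{A/q}e^{-t-t^2/2}\,dt .
\]
The first integral is at most $\frac A{1-A/2}\le\frac{4A}{3+q^2}$. As $e^{-t-t^2/2}\ge1-t$ for $t\ge0$, the second is at least $\frac Aq-\frac{A^2}{2q^2}\ge A\,\frac{q^2+4q-1}{4q^2}$. It remains to note that
\[
(q^2+4q-1)(3+q^2)-16q^2=(1-q)^2(q^2+6q-3)\ge0 .\qedhere
\]
\end{proof}

\begin{lemma}\label{window}
Let $0\le k<N$, $g_kw_k\ge\lambda$ and $m=\lceil w_k\rceil$. If $\cU^*(k)\le p\le\cU(k)$, then
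\[
\Pr\{k<K\le k+m\}>1-\delta .
\]
\end{lemma}

\begin{proof}
Write $w=w_k$, $g=g_k$, $p_0=\cU(k)$ and $a=k+\frac23$. Then $0<g<1$, $w>\lambda$ and $m=w+g$. By Lemma \ref{ball} and \eqref{Q}, we have $p_0<1$, and the roots of $Q(\cdot,p_0)$ are $a$ and $a+w$. Their distances from $np_0$ can be written as
\[
\xi_1=np_0-a=\frac w2(1-\beta),\qquad \xi_2=a+w-np_0=\frac w2(1+\beta).
\]
Here $w\beta=\gamma z^2(1-2p_0)/3$ by \eqref{cw}, so $|\beta|\le\lambda/(3w)\le g/3$. Let $\zeta_1=(2np_0+a)/3$ and $\zeta_2=\zeta_1+w/3$, so that $E(\zeta_i)=\xi_i^2$. The function $E$ is concave, and it is positive on $(0,n)$. Hence $E^{-1/2}$ is convex there, and
\begin{equation}\label{tangent}
\frac1{\sqrt{E(\zeta_i-h)}}\ge\frac1{\xi_i}\Bigl(1+\frac{hE'(\zeta_i)}{2\xi_i^2}\Bigr)
\qquad\text{whenever }\zeta_i,\ \zeta_i-h\in(0,n).
\end{equation}

Put
\[
x=n(p_0-p),\qquad y=\frac{2\lambda x}w,\qquad A=\frac{y(1+y^2)}{1+\beta},\qquad q=\max\{1-g,\tfrac12\}.
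\]
Then $0\le x\le(1-g)/2$ and $0\le y\le g(1-g)$. In particular $y^2\le\frac1{16}$ and $y^2\le\frac{4g}{27}$. The first bound gives
\[
A\le\frac{17}{16}\cdot\frac{g(1-g)}{1-g/3}\le\frac13,
\]
because $\frac{17}{16}g^2-\frac{169}{144}g+\frac13$ has no real root. The second gives $A\le g(1-\frac g2)$, because $(1-g)(1+\frac{4g}{27})\le1-\frac{5g}6\le(1-\frac g2)(1-\frac g3)$. Therefore $A\le\frac12(1-q^2)$. By Lemma \ref{gauss}, it suffices to prove that
\begin{equation}\label{two}
\Pr\{K\le k\}<\Phi\Bigl(-z\Bigl(1-\frac A\lambda\Bigr)\Bigr),\qquad
\Pr\{K>k+m\}<\Phi\Bigl(-z\Bigl(1+\frac A{q\lambda}\Bigr)\Bigr).
\end{equation}

\emph{The lower tail.} Since $x/\xi_1=y/(\lambda(1-\beta))<1$, we have $np-a=\xi_1-x>0$. By concavity, $E'(\zeta_1)\ge(\xi_2^2-\xi_1^2)/(w/3)=3w\beta$. So \eqref{tangent} with $h=2x/3$ gives
\[
\Theta(a,p)\ge\Bigl(1-\frac y{\lambda(1-\beta)}\Bigr)\Bigl(1+\frac{2\beta y}{\lambda(1-\beta)^2}\Bigr).
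\]
With $s=2\beta/(1-\beta)$, this can be rearranged as
\[
\lambda\bigl(1-\Theta(a,p)\bigr)\le\frac y{1+\beta}\Bigl[1-s^2+sy\,\frac{1+\beta}{\lambda(1-\beta)^2}\Bigr].
\]
Since $|\beta|\le\frac13$ and $\lambda\ge2$, the bracket is at most $1-s^2+\frac32|s|y\le1+y^2$. Thus $\Theta(a,p)\ge1-\frac A\lambda\ge1-\frac1{3\lambda}$, and Lemma \ref{both} gives the first inequality in \eqref{two}.

\emph{The upper tail.} There is nothing to prove if $k+m\ge N$. Let $k+m<N$. Then $a+m<n$, so $\zeta_2\in(0,n)$ and $E'(\zeta_2)\ge-z^2\ge-\lambda$. Let $\tau=(1-q)/q\in(0,1]$ and $a'=a+w+2\tau x$. As $2\tau x\le\tau(1-g)\le g$, we have $np<a'\le a+m$. The function $\Theta(\cdot,p)$ increases on $[np,n)$, because its numerator is linear and vanishes at $np$, while its denominator is positive and concave. Hence \eqref{tangent} with $h=2(1-\tau)x/3$ gives
\[
\Theta(a+m,p)\ge\Theta(a',p)\ge\Bigl(1+\frac{(1+2\tau)x}{\xi_2}\Bigr)\Bigl(1-\frac{\lambda(1-\tau)x}{3\xi_2^2}\Bigr)=1+\frac x{\xi_2}\,B,
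\]
where
\[
B=1+2\tau-(1-\tau)\frac\lambda{3\xi_2}\Bigl(1+\frac{(1+2\tau)x}{\xi_2}\Bigr),
\qquad \frac x{\xi_2}=\frac y{\lambda(1+\beta)} .
\]
We claim that $B\ge(1+y^2)/q$. If $g\ge\frac12$, then $q=\frac12$ and $B=3$, so this is clear. If $g<\frac12$, then $q=1-g$, $1+2\tau=(1+g)/q$ and $1-\tau=(1-2g)/q$. Also
\[
\frac\lambda{3\xi_2}\le\frac{2g}{3(1-g/3)},\qquad
\frac{(1+2\tau)x}{\xi_2}\le\frac{g(1+g)}{2(1-g/3)}\le g .
\]
Since $(1-2g)(1+g)\le1-\frac g3$, we obtain $qB\ge1+g-\frac{2g}3\ge1+y^2$, as claimed. Therefore $\Theta(a+m,p)\ge1+\frac A{q\lambda}$. Lemma \ref{both}, applied to $k+m$, gives the second inequality in \eqref{two}.
\end{proof}

With these lemmas in hand, we turn to the first two theorems.

\begin{proof}[Proof of Theorem \ref{T1}]
Let $k<N$. If $\cU(k)\ge1$, then $U_{N,k,\delta}<\cU(k)$ trivially. Otherwise $\Theta(k+\frac23,\cU(k))=1$, and Lemma \ref{both} shows that $\Pr\{K\le k\}<\delta/2$ at $p=\cU(k)$. So again $U_{N,k,\delta}<\cU(k)$. Now fix $p$. If some $k$ satisfies $\cU(k)\le p$, take the largest one. Then $k<N$ and $p>U_{N,k,\delta}$, so $\Pr\{\cU(K)\le p\}\le\Pr\{K\le k\}<\delta/2$. The corresponding facts for $\cL$ follow by symmetry, and the coverage statement is proved.

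For the last statement, let $\delta\le0.1$, and let $p\in(0,1)$ be at least the upper endpoint in \eqref{cza}. By symmetry, it suffices to show that $p\ge\cU(k)$. Necessarily $k<Np$. Put $q=1-p$ and $\chi(a,\mu)=3(\mu-a)^2/(2\mu+a)$, and let
\[
h(s)=\chi\bigl(k+\tfrac{2s}3,\,(N+\tfrac s3)p\bigr)+\chi\bigl(N-k-\tfrac s3,\,(N+\tfrac s3)q\bigr),\qquad0\le s\le1 .
\]
The function $\chi$ is convex, and hence so is $h$. The endpoints \eqref{cza} are the roots in $p$ of $(Np-k)^2=2\ln\frac2\delta\cdot\zeta(1-\frac\zeta N)$, where $\zeta=(2Np+k)/3$. Our assumption therefore gives $h(0)\ge2\ln\frac2\delta$. Differentiation yields
\[
-h'(0)=\bigl[4j+2j^2-2pj(1-j)\bigr]+\bigl[2i-i^2+2qi(1+i)\bigr],
\]
where
\[
0<j=\frac{Np-k}{2Np+k}\le\frac12,\qquad 0<i=\frac{Np-k}{2Nq+N-k}\le\frac{1-q}{1+2q}.
\]
The two brackets increase in $j$ and $i$ on these ranges. Inserting the upper bounds, we find
\[
-h'(0)\le3+\frac{9q(1-2q)}{2(1+2q)^2}\le3+\frac9{32},
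\]
where the last step is equivalent to $(1-6q)^2\ge0$. On the other hand, $2\ln\frac2\delta-z^2=-2\ln\bigl(e^{z^2/2}\Phi(-z)\bigr)$ increases with $z$, and at $\delta=0.1$ it exceeds $5.991-2.706>3+\frac9{32}$. By convexity, $h(s)>z^2$ on $[0,1]$. In particular $(N+\frac s3)p-k-\frac{2s}3$ does not vanish there, so $np>k+\frac23$. Since $\eta=0$, the inequality $h(1)>z^2$ means that $Q(k+\frac23,p)>0$. Hence $p>\cU(k)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
Fix $p$, and consider the following subsets of $\{0,\dots,N\}$:
\[
I(p)=\{k:\ \cL(k)<p<\cU(k)\},\qquad I^*(p)=\{k:\ \cL^*(k)<p<\cU^*(k)\}.
\]
Clearly $I^*(p)\subseteq I(p)$. If the two sets are equal, Theorem \ref{T1} applies. Otherwise, choose $k\in I(p)\setminus I^*(p)$ as close to $c(p)$ as possible. By the symmetry $(k,p)\mapsto(N-k,1-p)$, we may assume that $\cU^*(k)\le p<\cU(k)$. Then $k<N$ and $g_kw_k\ge\lambda$. With $m=\lceil w_k\rceil$, the inequality $\nu<n$ gives
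\[
2(c(p)-k)=w_k+1-2\nu\,(\cU(k)-p)>w_k+1-(1-g_k)=m .
\]
So every integer $j$ with $k<j\le\min\{k+m,N\}$ is strictly closer to $c(p)$ than $k$ is. Such a $j$ belongs to $I(p)$ by Lemma \ref{ball}, and therefore to $I^*(p)$ by the choice of $k$. By Lemma \ref{window},
\[
\Pr\{K\in I^*(p)\}\ge\Pr\{k<K\le k+m\}>1-\delta .\qedhere
\]
\end{proof}

\section{Interval Width}

This section contains the proof of Theorem \ref{T3}. Write $\sigma=\sigma(p)=\sqrt{Np(1-p)}$. By \eqref{cw}, $w(p)^2=4z^2\sigma^2+O(1)$, and so for $\sigma\ge1$,
\begin{equation}\label{approx}
w(p)=2z\sigma+O(1/\sigma),\qquad c(p)=Np+\frac{(z^2-1)(1-2p)}6+O(1/N).
\end{equation}
We use the following classical estimate of Uspensky \cite[Chapter VII]{Uspensky}.

\begin{lemma}\label{edge}
Let $G(x)=\Phi(x)+\frac{1-2p}{6\sigma}(1-x^2)\phi(x)$. There is an absolute constant $C_0$ such that, whenever $\sigma\ge5$,
\[
\Bigl|\Pr\{K\le k\}-G\Bigl(\frac{k+\frac12-Np}\sigma\Bigr)\Bigr|\le\frac{C_0}{\sigma^2}\qquad\text{for all integers }k .
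\]
\end{lemma}

Let $m(p)$ be the least cardinality of a set of integers which contains $K$ with probability at least $1-\delta$. In the next two lemmas, $C$ and $\bar\sigma$ are sufficiently large constants depending only on $\delta$.

\begin{lemma}\label{lower}
If $\sigma\ge\bar\sigma$, then $m(p)\ge\lceil2z\sigma-C/\sigma\rceil$.
\end{lemma}

\begin{proof}
Let $\ell=m(p)/(2\sigma)$. We may assume that $\ell<z$. The binomial distribution is unimodal, so a smallest set can be chosen to consist of consecutive integers. By Lemma \ref{edge}, there is a real $s$ with
\[
G(s+\ell)-G(s-\ell)\ge1-\delta-O(\sigma^{-2}).
\]
In particular $\Phi(s+\ell)-\Phi(s-\ell)\ge1-\delta-O(1/\sigma)$. As $\ell<z$, this forces $(s,\ell)$ into any prescribed neighborhood of $(0,z)$ once $\sigma$ is large. In a small such neighborhood, Taylor's formula gives, for some $c_1>0$ depending only on $\delta$,
\[
\Phi(s+\ell)-\Phi(s-\ell)\le1-\delta-c_1(z-\ell)-c_1s^2 .
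\]
Since $(1-x^2)\phi(x)$ is even, the second term of $G$ contributes $O(|s|/\sigma)$ to the difference $G(s+\ell)-G(s-\ell)$. Hence
\[
c_1(z-\ell)\le-c_1s^2+O(|s|/\sigma)+O(\sigma^{-2})\le O(\sigma^{-2}).
\]
Thus $m(p)\ge2z\sigma-C/\sigma$, and $m(p)$ is an integer.
\end{proof}

\begin{lemma}\label{upper}
Let $\sigma\ge\bar\sigma$ and $\bar m=\lceil2z\sigma+C/\sigma\rceil$. Then $\#I^*(p)\le\bar m+1$. Outside a set of $p$ of measure $O(1/N)$, we have $\#I^*(p)\le\bar m$.
\end{lemma}

\begin{proof}
Note that $N\ge4\bar\sigma^2$ is large, so $\nu>0$ and $0<c(p)<N$. We first show that every $k\in I^*(p)$ satisfies
\begin{equation}\label{radius}
2\,|k-c(p)|\le\bar m+\varepsilon,\qquad\text{where }\varepsilon=1-\nu/n=O(1/N).
\end{equation}
By symmetry and \eqref{approx}, we may assume that $2(c(p)-k)>w(p)$. In particular $k<N$. On $[p,p+\frac1N]$ we have $c'=\nu=N+O(1)$ and $w'=O(N/\sigma)$. So $2c-w$ increases by more than $1$ over this interval, and Lemma \ref{ball} gives $p<\cU(k)\le p+\frac1N<1$. It follows that $w_k=w(\cU(k))=2z\sigma+O(1/\sigma)$, and hence that $\lceil w_k+\lambda/w_k\rceil\le\bar m$.

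If $g_kw_k\ge\lambda$, then
\[
2\bigl(c(\cU^*(k))-k\bigr)=w_k+1-(1-g_k)\frac\nu n\le\lceil w_k\rceil+\varepsilon .
\]
If $g_kw_k<\lambda$, then $w_k+\lambda/w_k>\lceil w_k\rceil$, and so
\[
2\bigl(c(\cU^*(k))-k\bigr)=w_k+1\le\lceil w_k+\lambda/w_k\rceil .
\]
Since $c$ is increasing and $p<\cU^*(k)$, inequality \eqref{radius} follows in both cases.

At most $\bar m+1$ integers $k$ satisfy \eqref{radius}. At most $\bar m$ do so if $2c(p)$ is at distance more than $\varepsilon$ from every integer. As $c$ is linear with slope $\nu$, the remaining values of $p$ have measure $O(\varepsilon)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
By symmetry, it suffices to prove \eqref{close} for the upper limits with $k<N$. By \eqref{U}, $\cU(k)=k/N+O((1+\sigma_k)/N)$. An integer mean of a binomial distribution is also its median \cite{KB}, so $k/N\le U_{N,k,\delta}<\cU(k)$. This settles the case of bounded $\sigma_k$.

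For large $\sigma_k$, let $p_0=\cU(k)$ and $p=p_0-x/N$ with $0\le x\le1$. Then $p_0<1$, $\sigma=\sigma(p)=\sigma_k+O(1)$ and $\sigma(p_0)=\sigma+O(1/\sigma)$. By Lemma \ref{ball} and \eqref{approx},
\[
k+\frac12=c(p_0)-\frac{w(p_0)}2=Np-z\sigma+x+\frac{(z^2-1)(1-2p)}6+O(1/\sigma).
\]
Insert this in Lemma \ref{edge} and expand $G$ at $-z$. The two terms containing $(z^2-1)(1-2p)/\sigma$ cancel, and we obtain, uniformly in $x$,
\[
\Pr\{K\le k\}=\frac\delta2+\frac{\phi(z)\,x}\sigma+O(\sigma^{-2}).
\]
This exceeds $\delta/2$ when $x$ is a large constant multiple of $1/\sigma_k$. For that $x$ we have $U_{N,k,\delta}>p_0-x/N$, which proves \eqref{close}.

Next, $\sum_k(\cU(k)-\cL(k))=\sum_k(2\,\cU(k)-1)$. The term $k=N$ equals $1$. For $k<N$ the values of $a$ are symmetric about $n/2$, so only the square roots in \eqref{U} contribute to the sum. Each square root equals $z\sigma_k+O(1/(1+\sigma_k))$. Moreover, $\sum_k\sigma_k=\frac\pi8N^{3/2}+O(\sqrt N)$ and $\sum_k1/(1+\sigma_k)=O(\sqrt N)$. Hence
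\[
\sum_{k=0}^N\bigl(\cU(k)-\cL(k)\bigr)=\frac{\pi z}4\sqrt N+1+O(N^{-1/2}).
\]
By \eqref{close}, the same expansion holds for the Clopper-Pearson limits, and therefore also for the intervals $(\cL(k),\cU(k))\cap(0,1)$. This proves \eqref{Wcp}.

To prove \eqref{Wstar}, note that by \eqref{width} and Theorem \ref{T2},
\begin{equation}\label{sandwich}
\int_0^1m(p)\,dp\le(N+1)W_{\min}\le(N+1)W^*=\int_0^1\#I^*(p)\,dp .
\end{equation}
Take $\bar\sigma>2C$. The set where $\sigma<\bar\sigma$ has measure $O(1/N)$, and on it $\#I^*(p)\le w(p)+2=O(1)$. Elsewhere, the integers $\lceil2z\sigma-C/\sigma\rceil$ and $\lceil2z\sigma+C/\sigma\rceil$ differ by at most $1$, and they differ only if $|2z\sigma-j|\le C/\sigma$ for some integer $j$. With $R=z\sqrt N$, this condition implies that $0\le j\le R+1$ and
\[
(1-2p)^2=1-\frac{j^2}{R^2}+O(1/N).
\]
For each $j\le R-1$, such values of $p$ have measure $O\bigl(N^{-1}(1-j^2/R^2)^{-1/2}\bigr)$. These measures sum to $O(R/N)$, because $\int_0^1(1-t^2)^{-1/2}dt$ is finite. Each of the at most two remaining values of $j$ contributes measure $O(N^{-1/2})$. By Lemmas \ref{lower} and \ref{upper}, all members of \eqref{sandwich} are therefore equal to
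\[
\int_0^1\lceil2z\sigma\rceil\,dp+O(N^{-1/2}).
\]
This gives the first part of \eqref{Wstar}.

Finally, if $p$ is uniform on $(0,1)$, then $2z\sigma$ has mean $\pi R/4$ and the increasing density $\psi(y)=y/(R\sqrt{R^2-y^2})$ on $(0,R)$. Thus
\[
\int_0^1\lceil2z\sigma\rceil\,dp=\frac{\pi R}4+\frac12+\int_0^R\Bigl(\lceil y\rceil-y-\frac12\Bigr)\psi(y)\,dy .
\]
The function $\lceil y\rceil-y-\frac12$ has a bounded primitive. By the second mean value theorem, the integral over $(0,R-1)$ is $O(\psi(R-1))=O(R^{-1/2})$. The interval $(R-1,R)$ has $\psi$-mass $O(R^{-1/2})$. So the last integral is $O(N^{-1/4})$, and division by $N+1$ gives the second part of \eqref{Wstar}.
\end{proof}

\section{Numerical Examples}

The table lists the four intervals for $N=100$ and $\delta=0.05$, rounded to four decimals.

\begin{center}
\small
\begin{tabular}{c|cccc}
$k$&Formula \eqref{cza}&Theorem \ref{T1}&Clopper-Pearson&Theorem \ref{T2}\\ \hline
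10&$(.0366,\ .2015)$&$(.0483,\ .1768)$&$(.0490,\ .1762)$&$(.0507,\ .1768)$\\
20&$(.1064,\ .3221)$&$(.1262,\ .2922)$&$(.1267,\ .2918)$&$(.1265,\ .2922)$\\
30&$(.1867,\ .4324)$&$(.2121,\ .4000)$&$(.2124,\ .3998)$&$(.2123,\ .3991)$\\
40&$(.2737,\ .5358)$&$(.3031,\ .5030)$&$(.3033,\ .5028)$&$(.3031,\ .5000)$\\
50&$(.3664,\ .6336)$&$(.3981,\ .6019)$&$(.3983,\ .6017)$&$(.3990,\ .6010)$
\end{tabular}
\end{center}

\medskip

For example, at $k=40$ we have $\cU(40)\approx0.50298$, $w_{40}\approx19.590$ and $g_{40}\approx0.410$. The product $g_{40}w_{40}$ exceeds $z^2\approx3.841$, so the upper limit is lowered by about $0.00294$. Given $z$, each limit costs one square root and one rounding operation.

In these examples Theorem \ref{T1} removes more than $95\%$ of the excess width of \eqref{cza} over the Clopper-Pearson interval. The interval of Theorem \ref{T2} is shorter than the Clopper-Pearson interval in four of the five rows. The row $k=20$ shows that the gain asserted in Theorem \ref{T3} is a gain on average, for large $N$. For an individual $k$, any loss is bounded by \eqref{close}. As with the procedures of Section 1.3, the guarantee in Theorem \ref{T2} concerns the total error probability. When each tail must be held below $\delta/2$, Theorem \ref{T1} is the formula to use.

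\end{document}
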